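\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sd}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ca}{\mathcal}
\newcommand{\ve}{\varepsilon}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ft}{^{\mathrm{ft}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
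\newtheorem{assump}{Assumption}

\begin{document}

\title{Multiscale tests in the random coefficients model with arbitrary design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the linear random coefficients model, increases, decreases and modes of the coefficient density can be located by a multiscale test of Dunker, Eckle, Proksch and Schmidt-Hieber. The Gaussian approximation behind that test needs a H\"older continuous angular design density that is bounded away from zero, and it is proved for Cauchy regressors if the model has an intercept. We replace the estimated design density by cubature weights and prove a Gaussian approximation whose error bound is uniform over all designs. It holds for a continuum of locations, directions and scales, and the design only determines the smallest scale, which can be computed from the regressors. Student and Gaussian regressors are covered in every dimension. For regressors with polynomial tails the test attains the optimal detection boundary up to a constant factor. With Student regressors with $\nu\geq1$ degrees of freedom, $\nu\neq2$, the smallest detectable modes have width $(\log n/n)^{1/(2d+1+\max(\nu,2))}$. For Gaussian regressors we show that the optimal width is $\log\log n/(\log n)^{3/2}$.
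\end{abstract}

\paragraph{Keywords:} Gaussian approximation; multiscale statistics; mode detection; Radon transform; cubature; Christoffel function; minimax lower bounds.

\section{Introduction}

Let $d\geq2$ and consider observations $(\bX_i,Y_i)$ from the random coefficients model
\begin{equation}\label{eq:model}
Y_i=\beta_{i,1}X_{i,1}+\ldots+\beta_{i,d}X_{i,d},\qquad i=1,\ldots,n.
\end{equation}
The unobserved vectors $\bbeta_i$ are i.i.d.\ with density $f$, and they are independent of the design vectors $\bX_i\neq\mathbf0$. The model with intercept is the case $\bX_i=(1,\widetilde\bX_i)$ with regressors $\widetilde\bX_i\in\R^{d-1}$. We want simultaneous confidence statements on where $f$ increases, decreases and has modes.

\cite{DEPS} introduced a multiscale test for this problem. Their main result, Theorem~3.2, approximates a family of local test statistics by a Gaussian process that can be simulated. The statistics divide by an estimate of the density $f_{\bTh}$ of the directions $\pm\bX_i/\|\bX_i\|$, and this causes two restrictions. First, $f_{\bTh}$ has to be H\"older continuous and bounded from above and below. In the model with intercept the theorem is proved for Cauchy regressors only. For Student regressors with two or more degrees of freedom, dividing by $f_{\bTh}$ already produces an infinite variance. Second, the bias of the density estimate limits the largest scale to $n^{2s/(d-1)-1}$, up to logarithms, where $s\leq1$ is the H\"older exponent of $f_{\bTh}$. Their mode detection rate $(\log n/n)^{1/(2d+3)}$ is therefore available only for $d=2,3$.

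Our main result, Theorem~\ref{thm:main}, removes both restrictions. We condition on the design and integrate over the directions with a cubature rule that is exact for polynomials of high degree. The resulting statistics admit a Gaussian approximation with an explicit error bound that is uniform over \emph{all} designs, random or not, in every dimension. The design enters only through the smallest scale that is tested, and this scale is computed from the $\bX_i$. Scales need not tend to zero, the set of local tests may be a continuum, and the sample is not split. The scale penalty $\sqrt{(3d-1)\log(1/h)}$ of \cite{DEPS} is lowered to $\sqrt{2d\log(1/h)}$. Under their design assumption, all scales they allow are covered. With Student regressors the scales reach down to a negative power of $n$, and with Gaussian regressors almost to $(\log n)^{-1/2}$.

We also prove that the test is rate optimal for regressors with polynomial tails, including the logarithmic factors (Theorem~\ref{thm:poly}). The rate $(\log n/n)^{1/(2d+3)}$ holds in all dimensions for Student regressors with $1\leq\nu<2$ degrees of freedom. For $\nu>2$ it changes to $(\log n/n)^{1/(2d+1+\nu)}$. For Gaussian and other light-tailed regressors we determine the exact logarithmic rate, which is attained by a variant of the test (Theorem~\ref{thm:light}).

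Our results concern the modified statistic, not the one of \cite{DEPS}, and we use a smoother kernel. We keep their assumption that $f$ has compact support and do not treat their extension to Wigner functions. The main theorem does not require the support to be known, but the optimal rates for $\nu\geq2$ and for light tails use a bound on it. We obtain no power statement for bounded regressors in the model with intercept.

Most related work concerns estimation of $f$; see \cite{BFH} and, for designs with $f_{\bTh}$ bounded from below, \cite{HKM}. For $d=2$, \cite{HH} study a white noise model with a known angular weight that may vanish. \cite{HM} find pointwise minimax rates for $d=2$ and polynomial tails, over a class of densities without compact support. They avoid the design density by weighting with spacings of the angles, which is the closest precursor of our weights. \cite{GG} treat regressors with limited variation, and \cite{DMR} study a penalized likelihood estimator. These papers give no simultaneous confidence statements. The multiscale calibration goes back to \cite{DS} and was carried over to inverse problems by \cite{SMD}, \cite{EBD} and \cite{PWM}. Least squares cubature is studied by \cite{Huy} and \cite{MN}, and the link between its stability and the Christoffel function comes from \cite{CDL}. Like \cite{DEPS}, we rely on the central limit theorem of \cite{CCK}.

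Section~\ref{sec:inv} describes the inversion formula and its discretization. Section~\ref{sec:test} contains the test and all results. The proofs are collected in Appendices~\ref{app:A}--\ref{app:D}.

{\it Notation:} We write $B_h(\bt)$ for the closed Euclidean ball, $\be_1,\ldots,\be_d$ for the standard basis, $d\bth$ for the uniform probability measure on $\sd$, and $g\ft(\bxi)=\int g(\bb)e^{-\im\langle\bxi,\bb\rangle}d\bb$. Constants $c,C>0$ and those implicit in $\lesssim,\gtrsim,\asymp$ may change from line to line. They depend only on $d$, on the fixed quantities $\Omega,L,C_0,\Phi,K,\gamma$ introduced below, and on the constants in the hypotheses of the statement at hand. All statements are for $n\geq n_0$, where $n_0$ has the same dependence. Throughout,
\[
\tau_n=\exp\big(-\sqrt{\log n}\big).
\]
This sequence tends to zero faster than any power of $1/\log n$ and more slowly than any power of $1/n$.

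\section{The inverse problem with scattered directions}\label{sec:inv}

With independent random signs $\zeta_i$, put $S_i=\zeta_iY_i/\|\bX_i\|$ and $\bTh_i=\zeta_i\bX_i/\|\bX_i\|$, so that $S_i=\langle\bbeta_i,\bTh_i\rangle$. Let $\P_{\bTh}$ and $\E_{\bTh}$ denote probability and expectation given $\bTh_1,\ldots,\bTh_n$. Under $\P_{\bTh}$ the $S_i$ are independent, and $S_i$ has density $Rf(\cdot,\bTh_i)$. Here the Radon transform $Rf(s,\bth)$ is the integral of $f$ over the hyperplane $\{\bb:\langle\bb,\bth\rangle=s\}$. Its Fourier transform in $s$ is $r\mapsto f\ft(r\bth)$.

Let $\Phi$ be smooth, radially symmetric and compactly supported, and write $\Phi\ft(\bxi)=\varphi(\|\bxi\|)$ with an even function $\varphi$. Fourier inversion in polar coordinates gives, for $\bv\in\sd$,
\begin{equation}\label{eq:inv}
\partial_{\bv}\Phi(\bb)=\int_{\sd}\langle\bv,\bth\rangle\,\psi(\langle\bb,\bth\rangle)\,d\bth,
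\end{equation}
where the real function $\psi$ is
\begin{equation}\label{eq:psi}
\psi(x)=\int_\R\lambda(r)e^{\im rx}dr,\qquad \lambda(r)=\frac{\operatorname{Vol}(\sd)}{2(2\pi)^d}\,\im\,r|r|^{d-1}\varphi(r).
\end{equation}

The integral in \eqref{eq:inv} has to be replaced by a sum over the observed directions. Let $\Pi_m$ be the space of real polynomials of degree at most $m$, restricted to $\sd$, and define
\[
\widehat\Lambda(m)=\sup_{P\in\Pi_m\setminus\{0\}}\frac{\|P\|_\infty^2}{\sum_{i=1}^nP(\bTh_i)^2}\in[1/n,\infty].
\]
This quantity is nondecreasing in $m$. If it is finite, then $\sum_iP(\bTh_i)Q(\bTh_i)$ is an inner product on $\Pi_m$, and $\widehat\Lambda(m)=\max_{\bth}\sum_kP_k(\bth)^2$ for any orthonormal basis $(P_k)$. Thus $\widehat\Lambda(m)$ is the maximum of the reciprocal Christoffel function of the design.

Suppose that $\widehat\Lambda(m)<\infty$ and let $\omega:\sd\to[0,1]$. Let $Q\in\Pi_m$ represent the functional $P\mapsto\int P\omega\,d\bth$ in this inner product. We call $w_i=Q(\bTh_i)$ the \emph{cubature weights of degree $m$ for $\omega$}. They satisfy
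\begin{gather}
\sum_{i=1}^nw_iP(\bTh_i)=\int P\omega\,d\bth\quad\text{for all }P\in\Pi_m,\label{eq:exact}\\
\|w\|^2=\sup_{P\in\Pi_m\setminus\{0\}}\frac{(\int P\omega\,d\bth)^2}{\sum_iP(\bTh_i)^2}\leq\widehat\Lambda(m).\label{eq:wnorm}
\end{gather}

\section{Multiscale tests with cubature weights}\label{sec:test}

\subsection{Multiscale inference}

Fix a compact box $\Omega\subset\R^d$ with nonempty interior, the test region. Local tests are indexed by
\[
\ca T=\big\{\iota=(\bt,h,\bv):\ 0<h\leq1,\ B_h(\bt)\subset\Omega,\ \bv\in\sd\big\}.
\]
For $\iota\in\ca T$ the quantity of interest is the smoothed directional derivative
\[
D_\iota=\int h^{-d}\,\Phi\Big(\frac{\bb-\bt}h\Big)\,\partial_{\bv}f(\bb)\,d\bb,
\]
and we test $H_{0,+}^\iota:D_\iota\leq0$ and $H_{0,-}^\iota:D_\iota\geq0$. A correct rejection shows that $f$ increases, respectively decreases, in direction $\bv$ somewhere in $B_h(\bt)$.

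\begin{assump}\label{ass:kernel}
The kernel $\Phi$ is a radially symmetric probability density whose support is a compact subset of the open unit ball, and $|\varphi(r)|\lesssim\exp(-|r|^a)$ for some $a\in(0,1)$.
\end{assump}

\begin{assump}\label{ass:f}
The density $f$ belongs to the class $\ca F$ of densities that vanish outside $B_L(\mathbf0)$, are Lipschitz continuous with constant $C_0$, and satisfy $f\geq1/C_0$ on $\Omega$.
\end{assump}

Both assumptions are in force from now on, and $\Omega$ lies in the interior of $B_L(\mathbf0)$. Kernels exist for every $a<1$: convolve the uniform distributions on the balls with radii $cj^{-1/a'}$, $j\geq1$, where $a<a'<1$. Every density satisfying Assumption~2 of \cite{DEPS} belongs to such a class $\ca F$.

Fix $\gamma>1/a$ and an even integer $K\geq0$. For $h\in(0,1]$ let $\bar h$ be the power of two with $\bar h/2<h\leq\bar h$, and put $m_h^*=\lceil(\log n)^\gamma/\bar h\rceil$. Define
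\begin{equation}\label{eq:mh}
m_h=\max\big\{m\in\{2,\ldots,m_h^*\}:\ \widehat\Lambda(m+1)\leq\tau_n\bar h\big\}.
\end{equation}
We call $h$ \emph{admissible} if this set is nonempty, and \emph{resolved} if $m_h=m_h^*$. Both properties depend on the design alone, and every scale larger than a resolved one is resolved. For admissible $h$, let $w^h=(w_i^h)_{i\le n}$ be the cubature weights of degree $m_h$ for
\[
\omega_h(\bth)=\frac{(2L\theta_1)^K}{\bar h^K+(2L\theta_1)^K}.
\]
They depend on $h$ only through $\bar h$. Put
\begin{equation}\label{eq:A}
A_{\bt,h}(s,\bth)=\frac1{\omega_h(\bth)}\sum_{k=0}^K(-1)^k\binom Kk\,\psi\Big(\frac{s-\langle\bt+2kL\be_1,\bth\rangle}h\Big),
\end{equation}
extended by continuity to $\theta_1=0$. Our estimator of $D_\iota$ is
\begin{equation}\label{eq:T}
\widehat T_\iota=-h^{-d-1}\sum_{i=1}^nw_i^h\,\langle\bv,\bTh_i\rangle\,A_{\bt,h}(S_i,\bTh_i).
\end{equation}

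For $K=0$ we have $\omega_h=1/2$ and $A_{\bt,h}(s,\bth)=2\psi((s-\langle\bt,\bth\rangle)/h)$, so $L$ is not used. Up to normalization, \eqref{eq:T} is then the statistic of \cite{DEPS} with cubature weights in place of the reciprocal density estimate. For $K\geq2$, the terms with $k\geq1$ add translates of the test function that lie outside the support of $f$. They do not change the target. They do make the sum in \eqref{eq:A} vanish to order $K$ on the equator $\{\theta_1=0\}$, which is where directions are scarce in the model with intercept. \cite{GG} also use the localization of the intercept to recover the corresponding frequencies, by interpolation with prolate spheroidal functions.

Write $\sigma_\iota^2=\Var_{\bTh}(\widehat T_\iota)$ and $N_h(\bv)^2=\sum_i(w_i^h)^2\langle\bv,\bTh_i\rangle^2$.

\begin{lem}\label{lem:moments}
Let $\iota=(\bt,h,\bv)\in\ca T$. For every design the following holds.

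(i) If $h$ is admissible, then $\sigma_\iota\asymp h^{-d-1/2}N_h(\bv)$.

(ii) If $h$ is resolved, then $|\E_{\bTh}\widehat T_\iota-D_\iota|\leq\sigma_\iota/n$.
\end{lem}

\subsection{Scales resolved by the design}

No assumption on the design is needed for the validity of the test. To see which scales are resolved, suppose in this subsection that the $\bTh_i$ are i.i.d.\ with law $\mu$. Let $f_{\bTh}$ be the density of the absolutely continuous part of $\mu$, and put
\[
\Lambda_\mu(m)=\sup_{P\in\Pi_m\setminus\{0\}}\frac{\|P\|_\infty^2}{\int P^2d\mu}.
\]
For $\kappa\geq0$ and $\rho>0$ consider the conditions
\[
(\mathrm P_\kappa)\quad f_{\bTh}(\bth)\gtrsim|\theta_1|^\kappa,\qquad\qquad(\mathrm E_\rho)\quad f_{\bTh}(\bth)\gtrsim\exp(-C|\theta_1|^{-\rho}).
\]
Neither involves smoothness or an upper bound. In the model with intercept, $f_{\bTh}(\bth)$ is proportional to $|\theta_1|^{-d}f_{\widetilde\bX}(\theta_2/\theta_1,\ldots,\theta_d/\theta_1)$; see Section~3.2 of \cite{DEPS}. Hence $(\mathrm P_\kappa)$ means $f_{\widetilde\bX}(\bx)\gtrsim(1+\|\bx\|)^{-d-\kappa}$. Multivariate Student regressors with $\nu\geq1$ degrees of freedom give $f_{\bTh}\asymp|\theta_1|^{\nu-1}$, and nondegenerate Gaussian regressors satisfy $(\mathrm E_2)$. Define
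\[
V_\kappa(h)=\begin{cases}1,&\kappa<1,\\ \log(e/h),&\kappa=1,\\ h^{1-\kappa},&\kappa>1.\end{cases}
\]

\begin{prop}\label{prop:design}
Let $\ve>0$. On an event $\ca E_n$ of probability at least $1-1/n$ the following holds.

(i) Every $h$ with $2\Lambda_\mu(m_h^*+1)\leq n\tau_nh$ is resolved.

(ii) Under $(\mathrm P_\kappa)$, every $h\geq n^{-1/(d+\kappa)+\ve}$ is resolved. If $\kappa<2K+1$, then $\|w^h\|^2\lesssim V_\kappa(h)/n$ for these $h$.

(iii) Under $(\mathrm E_\rho)$, every $h\geq C(\log n)^{\gamma-1-1/\rho}$ is resolved, for a sufficiently large $C$.
\end{prop}

Since $\gamma$ can be chosen arbitrarily close to one, the threshold in (iii) tends to zero for a suitable kernel, whatever the value of $\rho$.

\subsection{Asymptotic properties}

Given the design, the summands of \eqref{eq:T} have different unknown means. We remove them by taking differences between neighbors, as \cite{Rice} did in regression. Partition $\sd$ into $O(\ell_n^{1-d})$ cells of diameter at most $\ell_n=\tau_n^{1/d}$. Within each cell, arrange the indices $i$ in pairs in increasing order, so that at most one is left over. Let $i'$ be the partner of $i$, and let $i'=i$ if there is none. Put
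\[
\eta_i(\iota)=\frac{h^{-d-1}}{\sqrt2}\,w_i^h\,\langle\bv,\bTh_i\rangle\big(A_{\bt,h}(S_i,\bTh_i)-A_{\bt,h}(S_{i'},\bTh_i)\big),\qquad\widehat\sigma_\iota^2=\sum_{i=1}^n\eta_i(\iota)^2.
\]
Let $Z_1^*,\ldots,Z_n^*$ be i.i.d.\ standard normal and independent of the data, and let $\P^*$ denote probability given the data. The standardized statistic and its Gaussian counterpart are
\[
W_\iota=\frac{\widehat T_\iota-D_\iota}{\widehat\sigma_\iota},\qquad W_\iota^*=\frac1{\widehat\sigma_\iota}\sum_{i=1}^nZ_i^*\eta_i(\iota).
\]
Both are set to zero if $\widehat\sigma_\iota=0$. With the calibration
\[
\alpha_h=\sqrt{2d\log(1/h)},\qquad\beta_h=\frac{\sqrt{\log(e/h)}}{\log\log(e^e/h)},
\]
define for $\ca T_n\subset\ca T$
\[
M_n=\sup_{\iota\in\ca T_n}\beta_h\big(|W_\iota|-\alpha_h\big),\qquad M_n^*=\sup_{\iota\in\ca T_n}\beta_h\big(|W^*_\iota|-\alpha_h\big).
\]

\begin{thm}\label{thm:main}
Fix arbitrary directions $\bTh_1,\ldots,\bTh_n$, and let $\ca T_n\subset\ca T$ be any nonempty set of triples with resolved scales. Put $\ve_n=\tau_n^{1/(4d)}$. Each of (i) and (ii) holds with $\P_{\bTh}$-probability at least $1-1/n$, with constants that do not depend on the directions, on $\ca T_n$ or on $f\in\ca F$.

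(i) If $|\ca T_n|\leq n^{C_1}$ for a constant $C_1$, then
\[
\sup_{A}\Big|\P_{\bTh}\big((W_\iota)_{\iota\in\ca T_n}\in A\big)-\P^*\big((W^*_\iota)_{\iota\in\ca T_n}\in A\big)\Big|\lesssim\ve_n,
\]
where the supremum is over all hyperrectangles.

(ii) Whatever the cardinality of $\ca T_n$,
\[
\sup_x\big|\P_{\bTh}(M_n\leq x)-G(x)\big|+\sup_x\big|\P^*(M^*_n\leq x)-G(x)\big|\lesssim\ve_n.
\]
Here $G$ is a continuous distribution function that depends only on the directions, $\ca T_n$ and $f$, and $1-G(x)\leq Ce^{-cx}$ for all $x\geq0$.

(iii) Suppose that the directions are i.i.d.\ with a bounded density that satisfies $(\mathrm P_\kappa)$ for some $\kappa<1$, and let $\ve>0$. Outside a set of designs of probability $O(\tau_n)$, statements (i) and (ii) hold for every nonempty $\ca T_n\subset\ca T$ with scales in $[n^{-1+\ve},1]$, resolved or not.
\end{thm}

The designs in Theorem~3.2 of \cite{DEPS} have a bounded density and satisfy $(\mathrm P_0)$, and the scales there are at least of order $n^{-1+\ve}$. Parts (i)--(iii) therefore give the conclusions of that theorem, for $\widehat T_\iota$ and compactly supported $f$, on its whole range of designs and scales.

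\subsection{Construction of the test and detection rates}

Let $\alpha\in(0,1)$ and let $\widehat q_n$ be the $(1-\alpha)$-quantile of $M_n^*$ under $\P^*$. With
\[
\widehat c_\iota=\widehat\sigma_\iota\big(\alpha_h+\widehat q_n/\beta_h\big),
\]
reject $H_{0,+}^\iota$ if $\widehat T_\iota>\widehat c_\iota$, and reject $H_{0,-}^\iota$ if $\widehat T_\iota<-\widehat c_\iota$.

\begin{thm}\label{thm:level}
In the setting of Theorem~\ref{thm:main},
\[
\Big|\P_{\bTh}\big(|\widehat T_\iota-D_\iota|\leq\widehat c_\iota\ \text{ for all }\iota\in\ca T_n\big)-(1-\alpha)\Big|\lesssim\ve_n.
\]
In particular, the probability of any false rejection is at most $\alpha+C\ve_n$.
\end{thm}

To discuss optimality we compare the test with all methods, whether or not they use a kernel. A \emph{procedure} is a data-dependent set of triples $(\bt,h,\bv)\in\ca T$ at which a decrease is reported. A report is \emph{false} if $\partial_{\bv}f\geq0$ almost everywhere on $B_h(\bt)$. A procedure has \emph{level $\alpha$} if the probability of some false report is at most $\alpha+o(1)$, uniformly over $\ca F$. The \emph{multiscale test} takes for $\ca T_n$ all triples with resolved scales and reports $\iota$ when $H_{0,-}^\iota$ is rejected. By Theorem~\ref{thm:level} it has level $\alpha$ for every design.

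Fix $r_0\geq2$ and $c_0>0$. We call $\bb_0$ a \emph{mode of width $h$} if $B_{(r_0+1)h}(\bb_0)\subset\Omega$ and
\[
\partial_{\bv}f\leq-c_0h\quad\text{almost everywhere on }B_h(\bb_0+r_0h\bv),\quad\text{for all }\bv\in\sd.
\]
An interior local maximum with negative definite Hessian has this property for all small $h$, provided $r_0$ exceeds the condition number of the Hessian and $c_0$ is small. As in \cite{DEPS}, detection means that a decrease is found in every outward direction: the mode is \emph{detected} if all triples $(\bb_0+r_0h\bv,h,\bv)$ are reported.

In the next two theorems the directions are i.i.d.\ with law $\mu$. The lower bounds assume that $C_0$ is large enough in terms of $\Omega,L,c_0$, and they hold even if $\mu$ is known. Put
\[
\delta_n(h)=\sqrt{\frac{V_\kappa(h)\log(1/h)}{nh^{2d+1}}},\qquad
h_n^*=\begin{cases}(\log n/n)^{1/(2d+3)},&\kappa<1,\\ ((\log n)^2/n)^{1/(2d+3)},&\kappa=1,\\ (\log n/n)^{1/(2d+2+\kappa)},&\kappa>1.\end{cases}
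\]

\begin{thm}\label{thm:poly}
Let $h_n\to0$.

(i) Assume $(\mathrm P_\kappa)$ with $\kappa<2K+1$. There is a constant $C$ such that, with probability tending to one uniformly over $\ca F$, the multiscale test reports every $\iota\in\ca T$ with $h\leq h_n$ and $D_\iota\leq-C\delta_n(h)$, and detects every mode of width $h\in[Ch_n^*,h_n]$.

(ii) Assume $\mu(d\bth)\lesssim|\theta_1|^\kappa d\bth$. For every $\ve>0$ there is $c>0$ such that the following holds for any procedure of level $\alpha$ and all large $n$. If $\delta_n(h_n)\to0$, there are $f\in\ca F$ and $(\bt,h_n,\bv)\in\ca T$ with $\partial_{\bv}f\leq-c\delta_n(h_n)$ on $B_{h_n}(\bt)$ such that this triple is reported with probability at most $\alpha+\ve$. Moreover, some $f\in\ca F$ has a mode of width $ch_n^*$ that is detected with probability at most $\alpha+\ve$.
\end{thm}

The test does not use $\kappa$. It is thus rate optimal simultaneously for all designs with density $f_{\bTh}\asymp|\theta_1|^\kappa$ and $\kappa<2K+1$. For these designs, the restriction to resolved scales costs nothing in the rate.

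For light tails the smallest detectable modes are narrower than the scales provided by Proposition~\ref{prop:design}(iii). They are reached by a variant of $\widehat T_\iota$ with a frequency cut-off and a deterministic threshold, which is defined in Appendix~\ref{app:D}.

\begin{thm}\label{thm:light}
Let $h_n^\circ=\log\log n/(\log n)^{1+1/\rho}$.

(i) Assume $(\mathrm E_\rho)$. For sufficiently large $C$ there is a procedure such that, with probability tending to one uniformly over $\ca F$, no report is false and every mode of width $Ch_n^\circ$ is detected.

(ii) Assume $\mu(|\theta_1|\leq\delta)\lesssim\exp(-c_1\delta^{-\rho})$ for some $c_1>0$ and all $\delta>0$. For sufficiently small $c>0$ there are densities $f_n\in\ca F$ with a mode of width $ch_n^\circ$ that no procedure of level $\alpha$ detects with probability larger than $\alpha+o(1)$.
\end{thm}

Nondegenerate Gaussian regressors in the model with intercept satisfy both hypotheses with $\rho=2$.

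\appendix

\section{Properties of the cubature weights}\label{app:A}

\begin{lem}\label{lem:weights}
If $h$ is admissible, then $h\geq1/n$, $\|w^h\|\leq1$, and for all $\bv\in\sd$
\[
\max_i\,(w_i^h)^2\langle\bv,\bTh_i\rangle^2\leq2\tau_nh\,N_h(\bv)^2,\qquad N_h(\bv)\gtrsim n^{-1/2}.
\]
\end{lem}

\begin{proof}
By \eqref{eq:mh}, $1/n\leq\widehat\Lambda(m_h+1)\leq2\tau_nh$. Together with \eqref{eq:wnorm}, this gives the first two claims. The numbers $w_i^h\langle\bv,\bTh_i\rangle$ are the values at the $\bTh_i$ of a polynomial in $\Pi_{m_h+1}$, so the third claim follows from the definition of $\widehat\Lambda$. Finally, the Cauchy--Schwarz inequality, \eqref{eq:exact} with $m_h\geq2$, and $\omega_h\geq\omega_1$ give
\[
\sqrt n\,N_h(\bv)\geq\sum_iw_i^h\langle\bv,\bTh_i\rangle^2\geq\int\langle\bv,\bth\rangle^2\omega_1(\bth)\,d\bth\gtrsim1.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:christoffel}
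Let $m\geq1$. Under $(\mathrm P_\kappa)$ we have $\Lambda_\mu(m)\lesssim m^{d-1+\kappa}$. Under $(\mathrm E_\rho)$ we have $\Lambda_\mu(m)\leq\exp(Cm^{\rho/(1+\rho)})$.
\end{lem}

\begin{proof}
Let $P\in\Pi_m$ with $\|P\|_\infty=|P(\bth^*)|=1$. On every great circle, $P$ is a trigonometric polynomial of degree at most $m$. By Bernstein's inequality it is $m$-Lipschitz for the geodesic distance. Thus $|P|\geq1/2$ on the cap of radius $1/(2m)$ around $\bth^*$. This cap contains a cap of radius $1/(8m)$ on which $|\theta_1|\gtrsim1/m$. Under $(\mathrm P_\kappa)$ we get $\int P^2d\mu\gtrsim m^{-(d-1+\kappa)}$.

For the second claim we may assume that $m$ is large. We use the trigonometric Remez inequality \citep[Theorem~5.1.2]{BE}: if a trigonometric polynomial of degree $m$ is bounded by one outside a subset of the period of measure $s\leq\pi/2$, then it is bounded by $e^{Cms}$ everywhere. Let $\delta=m^{-1/(1+\rho)}$. On a great circle through $\be_1$ and $\bth^*$, the set $\{|\theta_1|<2\delta\}$ has length $O(\delta)$. Hence there is a point with $|\theta_1|\geq2\delta$ and $|P|\geq e^{-Cm\delta}$. On the cap of radius $e^{-Cm\delta}/(2m)\leq\delta$ around this point we have $|P|\geq e^{-Cm\delta}/2$ and $|\theta_1|\geq\delta$. Therefore $\int P^2d\mu\gtrsim m^{1-d}\exp(-C'm\delta-C'\delta^{-\rho})$, and $m\delta=\delta^{-\rho}=m^{\rho/(1+\rho)}$.
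\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
The first step follows \cite{CDL}. If $\Lambda_\mu(m)<\infty$, let $\mathbf p(\bth)$ be the vector formed by an $L^2(\mu)$-orthonormal basis of $\Pi_m$. Then $\|\mathbf p(\bth)\|^2\leq\Lambda_\mu(m)$, and integration gives $\dim\Pi_m\leq\Lambda_\mu(m)$. So there is a largest $m$ with $\Lambda_\mu(m)\leq n\tau_n$. For this $m$, the matrices $\mathbf p(\bTh_i)\mathbf p(\bTh_i)^\top$ are i.i.d.\ and positive semidefinite, with mean $I$ and norm at most $\Lambda_\mu(m)$. By the matrix Chernoff bound \citep[Theorem~1.1]{Tropp}, the smallest eigenvalue of their sum is below $n/2$ with probability at most
\[
\dim\Pi_m\cdot\exp\big(-n/(8\Lambda_\mu(m))\big)\leq n\exp\big(-1/(8\tau_n)\big)\leq1/n.
\]
Let $\ca E_n$ be the complementary event. On $\ca E_n$, for every $m$ with $\Lambda_\mu(m)\leq n\tau_n$,
\begin{equation}\label{eq:chernoff}
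\sum_iP(\bTh_i)^2\geq\frac n2\int P^2d\mu\quad(P\in\Pi_m),\qquad\text{hence}\qquad\widehat\Lambda(m)\leq\frac{2\Lambda_\mu(m)}n.
\end{equation}
This proves (i). The ranges of resolved scales in (ii) and (iii) follow from (i), Lemma~\ref{lem:christoffel} and $m_h^*+1\leq3(\log n)^\gamma/h$. For the scales in (ii), \eqref{eq:wnorm}, \eqref{eq:chernoff} and the Cauchy--Schwarz inequality give
\[
\|w^h\|^2\leq\frac2n\int\frac{\omega_h^2}{f_{\bTh}}\,d\bth\lesssim\frac1n\Big(1+\int_0^{1/2}\min(1,x/h)^{2K}x^{-\kappa}dx\Big)\lesssim\frac{V_\kappa(h)}n,
\]
where the last step uses $\kappa<2K+1$.
\end{proof}

\section{Proofs related to the Radon transform}\label{app:B}

For $f\in\ca F$ the function $Rf(\cdot,\bth)$ vanishes outside $[-L,L]$, and
\begin{equation}\label{eq:Rf}
\begin{gathered}
Rf\lesssim1,\qquad|Rf(s,\bth)-Rf(s,\bth')|\lesssim\|\bth-\bth'\|,\\
Rf(s,\bth)\gtrsim1\quad\text{if the hyperplane }\{\langle\bb,\bth\rangle=s\}\text{ meets }\Omega.
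\end{gathered}
\end{equation}
For the second bound, choose a rotation $O$ with $O\bth=\bth'$ and $\|O-I\|=\|\bth-\bth'\|$, and compare $f$ with $f\circ O$. The third holds because $f\geq1/(2C_0)$ within distance $1/(2C_0^2)$ of $\Omega$.

\begin{lem}\label{lem:psi}
The function $\psi$ is smooth, and $\psi^{(k)}(x)=O(|x|^{-3})$ as $|x|\to\infty$ for each $k\geq0$. The set $\Sigma$ of points at which $\psi$ is not real analytic is a nonempty compact subset of $(-1,1)$.
\end{lem}

\begin{proof}
The function $\varphi$ is the Fourier transform of $\Phi_0=R\Phi(\cdot,\be_1)$, which is smooth and has compact support in $(-1,1)$. By \eqref{eq:psi}, $\psi$ is a multiple of $\Phi_0^{(d)}$ if $d$ is odd, and of its Hilbert transform if $d$ is even. Off the support of $\Phi_0$, it is therefore zero or a multiple of $\int\Phi_0(y)(x-y)^{-d-1}dy$. This gives all claims except $\Sigma\neq\emptyset$. If $\Sigma$ were empty, \eqref{eq:inv} would make $\partial_{\bv}\Phi$ real analytic on $\R^d$, which is impossible for a nonzero function with compact support.
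\end{proof}

Let $\pi_K$ be the law of a sum of $K$ independent uniform variables on $[0,1]$. Then $\sum_k(-1)^k\binom Kk\psi(x-ku)=u^K\int\psi^{(K)}(x-yu)\,\pi_K(dy)$. Since $1/\omega_h=1+(\bar h/(2L\theta_1))^K$, we obtain
\begin{equation}\label{eq:Arep}
A_{\bt,h}(s,\bth)=\sum_{k=0}^K(-1)^k\binom Kk\psi(x_k)+\Big(\frac{\bar h}h\Big)^K\!\int\psi^{(K)}(x_y)\,\pi_K(dy),
\end{equation}
where $x_y=(s-\langle\bt+2yL\be_1,\bth\rangle)/h$. Inserting \eqref{eq:psi} gives
\begin{equation}\label{eq:Afourier}
A_{\bt,h}(s,\bth)=\int_\R\int_{[0,K]}e^{\im rx_y}\,\nu_r(dy)\,dr.
\end{equation}
The complex measures $\nu_r$ do not depend on $(s,\bth)$, and their total variation is at most $\widetilde\lambda(r)=2^K(1+|r|^K)|\lambda(r)|$.

\begin{lem}\label{lem:A}
Let $B_h(\bt)\subset\Omega$ and $\bth\in\sd$. Norms refer to the variable $s$.

(i) $\|A_{\bt,h}\|_\infty\lesssim1$ and $\|A_{\bt,h}\|_2\lesssim\sqrt h$.

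(ii) If $\bar h'=\bar h$, then $\|A_{\bt,h}-A_{\bt',h'}\|_\infty+h^{-1/2}\|A_{\bt,h}-A_{\bt',h'}\|_2\lesssim(\|\bt-\bt'\|+|h-h'|)/\bar h$.

(iii) If $S$ has density $Rf(\cdot,\bth)$, then $\Var(A_{\bt,h}(S,\bth))\asymp h$.
\end{lem}

\begin{proof}
Parts (i) and (ii) follow from \eqref{eq:Arep} and Minkowski's inequality. Indeed, $\nabla_{\bt}x_y=-\bth/h$ and $\partial_hx_y=-x_y/h$, and the functions $(1+|x|)\psi^{(k)}(x)$ are bounded and square integrable by Lemma~\ref{lem:psi}. The upper bound in (iii) follows from (i) and \eqref{eq:Rf}.

For the lower bound put $u=2L\theta_1/h$ and $z=\bar h/h$. By \eqref{eq:Arep}, the function $\Psi_{u,z}(x)=A_{\bt,h}(\langle\bt,\bth\rangle+hx,\bth)$ depends only on $(u,z)$. By \eqref{eq:Rf},
\begin{equation}\label{eq:varlow}
\Var(A_{\bt,h}(S,\bth))\gtrsim h\inf_{c\in\R}\int_{-1}^1(\Psi_{u,z}(x)-c)^2dx.
\end{equation}
If $K=0$, then $\Psi_{u,z}=2\psi$, which is not constant on $(-1,1)$ by Lemma~\ref{lem:psi}. Let $K\geq2$. By dominated convergence, $(u,z)\mapsto\Psi_{u,z}$ extends to a continuous map from the compact set $[-\infty,\infty]\times[1,2]$ to $L^2[-1,1]$, with $\Psi_{\pm\infty,z}=\psi$. Both $\psi$ and $\Psi_{0,z}=z^K\psi^{(K)}$ fail to be analytic on $\Sigma$. For $0<|u|<\infty$, the function $\Psi_{u,z}$ is a positive multiple of $\sum_k(-1)^k\binom Kk\psi(\cdot-ku)$. At the point $\min\Sigma$ if $u>0$, and at $\max\Sigma$ if $u<0$, exactly one term of this sum fails to be analytic. So no $\Psi_{u,z}$ is constant on $(-1,1)$. By compactness, the infimum in \eqref{eq:varlow} is bounded away from zero.
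\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Part (i) follows from Lemma~\ref{lem:A}(iii) and independence. For (ii), let $\|\bb\|\leq L$ and $F_{\bb}(\bth)=\langle\bv,\bth\rangle A_{\bt,h}(\langle\bb,\bth\rangle,\bth)$. Since $\|\bt\|\leq L-h$, we have $\|\bb-\bt-2kL\be_1\|\geq h$ for $k\geq1$. Thus \eqref{eq:inv} and \eqref{eq:A} give $\int F_{\bb}\,\omega_h\,d\bth=(\partial_{\bv}\Phi)((\bb-\bt)/h)$. Integration by parts in $D_\iota$ yields
\[
\E_{\bTh}\widehat T_\iota-D_\iota=-h^{-d-1}\int f(\bb)\Big(\sum_iw_i^hF_{\bb}(\bTh_i)-\int F_{\bb}\,\omega_h\,d\bth\Big)d\bb.
\]
Let $m=m_h^*$. By \eqref{eq:exact} and $\sum_i|w_i^h|\leq\sqrt n$, the bracket is at most $(1+\sqrt n)\inf_{P\in\Pi_m}\|F_{\bb}-P\|_\infty$ in absolute value.

With $s=\langle\bb,\bth\rangle$, the quantity $x_y$ in \eqref{eq:Afourier} is linear in $\bth$ and bounded by $L'/h$, where $L'=2L(K+1)$. We use
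\begin{equation}\label{eq:taylor}
\Big|e^{\im x}-\sum_{j<m}\frac{(\im x)^j}{j!}\Big|\leq\frac{|x|^m}{m!}\leq e^{-m}\qquad\text{for }|x|\leq m/e^2.
\end{equation}
In \eqref{eq:Afourier}, replace the exponential by this Taylor polynomial if $|r|\leq mh/(e^2L')$, and by zero otherwise. After multiplying by $\langle\bv,\bth\rangle$ and taking the real part, we obtain $P\in\Pi_m$ with
\[
\|F_{\bb}-P\|_\infty\lesssim e^{-m}+\int_{|r|>mh/(e^2L')}\widetilde\lambda(r)\,dr\lesssim\exp(-c(mh)^a).
\]
Now $mh\geq(\log n)^\gamma/2$ and $a\gamma>1$, so this is smaller than any power of $1/n$. The claim follows because $h\geq1/n$ and $\sigma_\iota\gtrsim n^{-1/2}$ by (i) and Lemma~\ref{lem:weights}.
\end{proof}

\begin{lem}\label{lem:small}
Under the assumptions of Theorem~\ref{thm:main}(iii), with probability $1-O(\tau_n)$ every $h\geq n^{-1+\ve}$ is admissible and $|\E_{\bTh}\widehat T_\iota-D_\iota|\lesssim\tau_n\sigma_\iota$ for all $\iota\in\ca T$ with such a scale.
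\end{lem}

\begin{proof}
On $\ca E_n$ we have $\widehat\Lambda(3)\lesssim1/n$, so these scales are admissible. Since $\kappa<1$, those with $nh^{d+1}>\tau_n^3$ are resolved, and Lemma~\ref{lem:moments}(ii) applies. Let $nh^{d+1}\leq\tau_n^3$. We show that $D_\iota$ and $\E_{\bTh}\widehat T_\iota$ are then both negligible.

Since $|D_\iota|\leq C_0$ and $\sigma_\iota\gtrsim(nh^{2d+1})^{-1/2}$, we have $|D_\iota|\lesssim\tau_n\sigma_\iota$. Put $H(\bth)^2=\int_\R|f\ft(r\bth)|^2|r|^{d+1}dr$. The design density is bounded, so Plancherel's theorem gives $\E H(\bTh_1)^2\lesssim\|\nabla f\|_2^2\lesssim1$. Hence $\sum_iH(\bTh_i)^2\leq n/\tau_n$ with probability $1-O(\tau_n)$. By \eqref{eq:Afourier} and the Cauchy--Schwarz inequality,
\[
|\E_{\bTh}A_{\bt,h}(S_i,\bTh_i)|\leq h\int\widetilde\lambda(hr)\,|f\ft(r\bTh_i)|\,dr\leq h^{1+d/2}\Big(\int\frac{\widetilde\lambda(r)^2}{|r|^{d+1}}\,dr\Big)^{1/2}H(\bTh_i).
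\]
The last integral is finite because $\widetilde\lambda(r)\lesssim|r|^d$ near zero. The Cauchy--Schwarz inequality for the sum over $i$ and Lemma~\ref{lem:moments}(i) now give
\[
|\E_{\bTh}\widehat T_\iota|\lesssim h^{-d/2}N_h(\bv)\sqrt{n/\tau_n}\asymp\sigma_\iota\sqrt{nh^{d+1}/\tau_n}\leq\tau_n\sigma_\iota.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:C}

The directions are fixed throughout this appendix. We only use that the scales in $\ca T_n$ are admissible and that
\begin{equation}\label{eq:bias}
|\E_{\bTh}\widehat T_\iota-D_\iota|\lesssim\tau_n\sigma_\iota\qquad(\iota\in\ca T_n).
\end{equation}
By Lemmas~\ref{lem:moments} and~\ref{lem:small}, the proof of (i) and (ii) therefore also proves (iii).

We need four known results. In (G1)--(G3), $Z$ is a centered Gaussian vector in $\R^p$, $p\geq2$, with unit variances, and inequalities between vectors are componentwise.

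\begin{itemize}
\item[(G1)] Let $U$ be a sum of $n$ independent centered vectors whose entries are bounded by $b$, and let $U$ have the covariance matrix of $Z$. Then $\sup_y|\P(U\leq y)-\P(Z\leq y)|\lesssim(b^2\log^7(pn))^{1/6}$. This is Proposition~2.1 of \cite{CCK} with $B_n=2b\sqrt n$.
\item[(G2)] For $\epsilon>0$, $\sup_y\{\P(Z\leq y+\epsilon)-\P(Z\leq y)\}\lesssim\epsilon\sqrt{\log p}$. This is Nazarov's inequality \citep[Lemma~A.1]{CCK}.
\item[(G3)] If $Z'$ is centered Gaussian and the covariance matrices of $Z$ and $Z'$ differ by at most $\Delta$ in each entry, then $\sup_y|\P(Z'\leq y)-\P(Z\leq y)|\lesssim\sqrt\Delta\log p$ \citep[Proposition~2.1]{CCKK}.
\item[(G4)] If a centered Gaussian process with unit variances has covering numbers at most $(C/\epsilon)^k$, $0<\epsilon\leq1$, in its $L^2$-metric, then the supremum of its absolute value exceeds $u\geq0$ with probability at most $C'(1+u)^ke^{-u^2/2}$, where $C'$ depends only on $C$ and $k$ \citep[Theorem~2.4]{Tal}.
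\end{itemize}

Hyperrectangles are handled by applying (G1)--(G3) to vectors of the form $(Z,-Z)$.

Let $\ca N\subset\ca T_n$ be a finite set with $|\ca N|\leq n^C$. Put $U_\iota=(\widehat T_\iota-\E_{\bTh}\widehat T_\iota)/\sigma_\iota$. Let $\Gamma$ be the covariance matrix of $(U_\iota)_{\iota\in\ca N}$, and let $(Z_\iota)_{\iota\in\ca N}$ be centered Gaussian with covariance $\Gamma$. We have $U_\iota=-\sum_i(g_i^\iota(S_i)-\E_{\bTh}g_i^\iota(S_i))$ with
\[
g_i^\iota(s)=\sigma_\iota^{-1}h^{-d-1}w_i^h\langle\bv,\bTh_i\rangle A_{\bt,h}(s,\bTh_i).
\]
Lemmas~\ref{lem:moments}(i), \ref{lem:weights} and~\ref{lem:A}(i) give
\begin{equation}\label{eq:g}
\|g_i^\iota\|_\infty^2\lesssim\tau_n,\qquad\sum_i\|g_i^\iota\|_2^2\lesssim1.
\end{equation}

\subsection{Estimation of the covariance}

\begin{lem}\label{lem:cov}
Let $\widehat\Gamma_{\iota\jmath}=\sum_i\eta_i(\iota)\eta_i(\jmath)/(\sigma_\iota\sigma_\jmath)$ and $\Delta_n=\ell_n\sqrt{\log n}$. On an event $\ca G_n$ with $\P_{\bTh}(\ca G_n)\geq1-1/n$,
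\[
\max_{\iota,\jmath\in\ca N}|\widehat\Gamma_{\iota\jmath}-\Gamma_{\iota\jmath}|\lesssim\Delta_n.
\]
\end{lem}

\begin{proof}
Put $k_i(s,s')=\frac12(g_i^\iota(s)-g_i^\iota(s'))(g_i^\jmath(s)-g_i^\jmath(s'))$ and $p_i=Rf(\cdot,\bTh_i)$. Then
\[
\widehat\Gamma_{\iota\jmath}=\sum_ik_i(S_i,S_{i'}),\qquad\Gamma_{\iota\jmath}=\sum_i\iint k_i(s,s')\,p_i(s)p_i(s')\,ds\,ds'.
\]
If $i'\neq i$, then $\|p_i-p_{i'}\|_\infty\lesssim\ell_n$ by \eqref{eq:Rf}. So $\E_{\bTh}k_i(S_i,S_{i'})$ differs from the $i$th term of $\Gamma_{\iota\jmath}$ by at most
\[
C\ell_n\iint_{[-L,L]^2}|k_i|\lesssim\ell_n\|g_i^\iota\|_2\|g_i^\jmath\|_2.
\]
There are $O(\ell_n^{1-d})$ indices with $i'=i$. Each contributes zero to $\widehat\Gamma_{\iota\jmath}$ and $O(\tau_n)=O(\ell_n^d)$ to $\Gamma_{\iota\jmath}$. With \eqref{eq:g} we obtain $|\E_{\bTh}\widehat\Gamma_{\iota\jmath}-\Gamma_{\iota\jmath}|\lesssim\ell_n$.

Grouped by pairs, $\widehat\Gamma_{\iota\jmath}$ is a sum of independent terms bounded by $C\tau_n$. Their variances add up to $O(\tau_n)$, since $\E_{\bTh}k_i(S_i,S_{i'})^2\lesssim\tau_n\|g_i^\iota\|_2^2$. By Bernstein's inequality and a union bound, all entries are within $C\sqrt{\tau_n\log n}$ of their means with probability at least $1-1/n$. Finally, $\sqrt{\tau_n}\leq\ell_n$.
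\end{proof}

\subsection{Gaussian approximation on finite sets}

On $\ca G_n$ we have $|\widehat\sigma_\iota^2/\sigma_\iota^2-1|\lesssim\Delta_n$ for $\iota\in\ca N$. By \eqref{eq:g} and Bernstein's inequality, $\max_{\ca N}|U_\iota|\lesssim\sqrt{\log n}$ with probability at least $1-1/n$. Together with \eqref{eq:bias}, this gives $\max_{\ca N}|W_\iota-U_\iota|\lesssim\Delta_n\sqrt{\log n}$ with probability at least $1-2/n$. By (G1) with $b^2\asymp\tau_n$ and by (G2),
\begin{equation}\label{eq:approx1}
\sup_A\big|\P_{\bTh}((W_\iota)_{\ca N}\in A)-\P((Z_\iota)_{\ca N}\in A)\big|\lesssim(\tau_n\log^7n)^{1/6}+\Delta_n\log n+\frac1n\lesssim\ve_n.
\end{equation}
Under $\P^*$ the vector $(W_\iota^*)_{\ca N}$ is centered Gaussian with covariances $\widehat\Gamma_{\iota\jmath}(\widehat\Gamma_{\iota\iota}\widehat\Gamma_{\jmath\jmath})^{-1/2}$. On $\ca G_n$ these equal $\Gamma_{\iota\jmath}+O(\Delta_n)$, and (G3) gives
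\begin{equation}\label{eq:approx2}
\sup_A\big|\P^*((W^*_\iota)_{\ca N}\in A)-\P((Z_\iota)_{\ca N}\in A)\big|\lesssim\sqrt{\Delta_n}\log n\lesssim\ve_n.
\end{equation}
The choice $\ca N=\ca T_n$ proves (i).

\subsection{Boundedness of the Gaussian statistic}

Let $G$ be the distribution function of $\max_{\ca N}\beta_h(|Z_\iota|-\alpha_h)$. It is continuous because $\ca N$ is finite. We show that $1-G(x)\leq Ce^{-cx}$.

Call the triples with $\bar h=2^{-j}$ the $j$th \emph{block}. Split it into $O(2^{jd})$ groups, in each of which $\bt$ ranges over a cube of side $2^{-j}$. Within a block the weights are fixed, and by Lemma~\ref{lem:weights} the function $N=N_h$ extends to a Euclidean norm on $\R^d$. For $\bv\in\R^d$ put
\[
Y_{\bt,h,\bv}=\sum_iw_i^h\langle\bv,\bTh_i\rangle\big(A_{\bt,h}(S_i,\bTh_i)-\E_{\bTh}A_{\bt,h}(S_i,\bTh_i)\big).
\]
Then $U_\iota=-Y_\iota/\|Y_\iota\|_{L^2}$. This does not change if $\bv$ is multiplied by a positive number, so we may normalize $\bv$ by $N(\bv)=1$. Lemma~\ref{lem:A} and \eqref{eq:Rf} then give $\|Y_\iota\|_{L^2}\asymp\sqrt h$ and, for $\iota,\iota'$ in the same block,
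\[
\|Z_\iota-Z_{\iota'}\|_{L^2}=\|U_\iota-U_{\iota'}\|_{L^2}\leq\frac{2\|Y_\iota-Y_{\iota'}\|_{L^2}}{\|Y_\iota\|_{L^2}}\lesssim\frac{\|\bt-\bt'\|+|h-h'|}{\bar h}+N(\bv-\bv').
\]
The set $\{N=1\}$ with the metric induced by $N$ is isometric to $\sd$, whatever the design. Each group thus has covering numbers at most $(C/\epsilon)^{d+1+(d-1)}=(C/\epsilon)^{2d}$.

Let $x\geq1$. On block $j$ we have $\alpha_h+x/\beta_h\geq a_j+y_j$, where $a_j=\sqrt{2dj\log2}$ and $y_j=cx\log(j+2)/\sqrt{j+1}$. By (G4),
\[
1-G(x)\lesssim\sum_{j\geq0}2^{jd}(1+a_j+y_j)^{2d}e^{-(a_j+y_j)^2/2}\lesssim\sum_{j\geq0}(j+2)^de^{-a_jy_j-y_j^2/4}.
\]
Since $a_jy_j+y_j^2/4\geq c'x\log(j+2)$ for all $j\geq0$, the sum is $O(2^{-c'x})$ as soon as $c'x\geq d+2$. For smaller $x$ the claim holds after enlarging $C$.

\subsection{Passage to arbitrary sets of triples}

There are $O(\log n)$ blocks with admissible scales. Given $C_2$, choose $\ca N\subset\ca T_n$ of polynomial cardinality so that every $\iota\in\ca T_n$ is within distance $n^{-C_2}$ of a point of $\ca N$ in the same block.

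Recall that $h\geq1/n$ and $\|w^h\|\leq1$. By Lemma~\ref{lem:A}(i) and (ii), on each block the quantities $\widehat T_\iota$, $\sigma_\iota$, $(\eta_i(\iota))_{i\leq n}$ and $\widehat\sigma_\iota$ are bounded by $n^C$ and Lipschitz in $\iota$ with constant $n^C$, for all values of the $S_i$. The same is true of $D_\iota$, and $\alpha_h,\beta_h$ are H\"older continuous with exponent $1/2$ and constant $n^C$. Here $C$ does not depend on $C_2$. Moreover $\sigma_\iota\gtrsim n^{-1/2}$. If $C_2$ is large enough, it follows that on $\ca G_n$
\begin{equation}\label{eq:sigmahat}
\sigma_\iota/2\leq\widehat\sigma_\iota\leq2\sigma_\iota\qquad\text{for all }\iota\in\ca T_n,
\end{equation}
and that $M_n$ exceeds the corresponding maximum over $\ca N$ by at most $1/n$. The same holds for $M_n^*$ if $\sum_i(Z_i^*)^2\leq n^2$, which has $\P^*$-probability at least $1-1/n$.

The event that the maximum over $\ca N$ is at most $x$ is given by a hyperrectangle, so \eqref{eq:approx1} and \eqref{eq:approx2} apply to it. Since $\beta_h\gtrsim1$, (G2) gives $G(x)-G(x-1/n)\lesssim\sqrt{\log n}/n$. This proves (ii). \qed

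\section{Proofs of Theorems~\ref{thm:level}, \ref{thm:poly} and~\ref{thm:light}}\label{app:D}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
Let $q_\pm=G^{-1}(1-\alpha\pm C\ve_n)$. These numbers are nonrandom given the design. On $\ca G_n$, Theorem~\ref{thm:main}(ii) gives $q_-\leq\widehat q_n\leq q_+$, and by \eqref{eq:sigmahat} the event in the theorem is $\{M_n\leq\widehat q_n\}$. As $G$ is continuous, $\P_{\bTh}(M_n\leq q_\pm)=1-\alpha+O(\ve_n)$. This proves the first claim. On the event in the theorem no true hypothesis is rejected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}(i)]
Work on $\ca E_n\cap\ca G_n$, and let $h\leq h_n$ and $D_\iota\leq-C\delta_n(h)$ with $C\geq1$. Since $|D_\iota|\leq C_0$, we have $h\gtrsim n^{-1/(2d+\max(\kappa,1))}$. As $2d+\max(\kappa,1)>d+\kappa$, Proposition~\ref{prop:design}(ii) shows that $h$ is resolved. With Lemma~\ref{lem:moments}(i) it also gives $\sigma_\iota\alpha_h\lesssim\delta_n(h)$.

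By Theorem~\ref{thm:main}(ii), $\widehat q_n$ is bounded from above on $\ca G_n$, and $M_n$ is bounded from above in probability, uniformly over $\ca F$. Hence $M_n+\widehat q_n\leq\inf_{h\leq h_n}\alpha_h\beta_h$ with probability tending to one. On this event \eqref{eq:sigmahat} gives, for all such $\iota$ at once,
\[
\widehat T_\iota+\widehat c_\iota\leq D_\iota+\widehat\sigma_\iota\big(2\alpha_h+(M_n+\widehat q_n)/\beta_h\big)\leq D_\iota+6\sigma_\iota\alpha_h<0,
\]
if $C$ is large.

The triples around a mode of width $h$ have $D_\iota\leq-c_0h$. The function $\delta_n(h)/h$ is decreasing, and for fixed $x>0$
\begin{equation}\label{eq:hstar}
\lim_{n\to\infty}\frac{\delta_n(xh_n^*)}{xh_n^*}=c'x^{-(2d+2+\max(\kappa,1))/2}
\end{equation}
with a constant $c'=c'(d,\kappa)>0$. Taking $x$ large gives the claim on modes.
\end{proof}

For both lower bounds, fix a small ball $B^*\subset\Omega$ and use coordinates centered at its midpoint. This only translates the functions $Rf(\cdot,\bth)$ and does not affect the distances between them.

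\begin{proof}[Proof of Theorem~\ref{thm:poly}(ii)]
Write $\bb=(b_1,\bb')$. Take a smooth density $f_0$, supported in $B_L(\mathbf0)$ in the original coordinates and positive on $\Omega$, with $f_0(\bb)=\mathrm{const}-c_0b_1^2$ on $B^*$. For large $C_0$ it satisfies the inequalities defining $\ca F$ strictly. Let $h\to0$ and $\delta\to0$; both are specified at the end.

\emph{Step 1: a cut-off in the first coordinate.} We construct a smooth function $u$ with values in $[0,1]$, support in a fixed small interval, $u=1$ on $[-(r_0+1)h,(r_0+1)h]$, $|u'|\lesssim1/h$, and
\begin{equation}\label{eq:u}
\int|u\ft(\xi)|^2|\xi|^\kappa d\xi\lesssim h^{1-\kappa}/V_\kappa(h).
\end{equation}
Let $u_0:\R\to[0,1]$ be smooth and compactly supported with $u_0=1$ on $[-1,1]$, and let $s_k=2^k(r_0+1)h$. For $\kappa<1$ take $u=u_0(\cdot/s_0)$. For $\kappa>1$ take $u=u_0(\cdot/s)$ with a small fixed $s$. For $\kappa=1$ take $u=k_0^{-1}\sum_{0\leq k<k_0}u_0(\cdot/s_k)$ with $k_0=\lfloor\frac12\log_2(1/h)\rfloor$. In the first two cases \eqref{eq:u} follows by scaling. In the third, $\sum_ks_k|\xi||u_0\ft(s_k\xi)|\lesssim1$ gives $|\xi||u\ft(\xi)|\lesssim1/k_0$. Together with $\int|u\ft|\leq\int|u_0\ft|$, this proves \eqref{eq:u}.

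\emph{Step 2: the alternatives.} Let $\chi$ be smooth and compactly supported on $\R^{d-1}$, with $\chi(\bx)=-\|\bx\|^2$ for $\|\bx\|\leq r_0+1$ and with vanishing moments of all orders up to $\lfloor\kappa\rfloor$. The moments can be adjusted outside the ball. Then $\int|\chi\ft(\bx)|^2\|\bx\|^{1-d-\kappa}d\bx<\infty$. Choose $J\asymp h^{1-d}$ points $\bt_j=(0,\bt_j')$ such that the functions
\[
g_j(\bb)=\delta h\,u(b_1)\,\chi\big((\bb'-\bt_j')/h\big)
\]
have disjoint supports in $B^*$. They integrate to zero and have Lipschitz constants $O(\delta)$, so $f_j=f_0+g_j\in\ca F$ for large $n$. Let $P_j$ be the law of the data under $f_j$. Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence, and using \eqref{eq:Rf} and Plancherel's theorem, we get
\[
\mathrm{KL}(P_j,P_0)\lesssim n\int_{\sd}\int_\R|g_j\ft(r\bth)|^2dr\,|\theta_1|^\kappa d\bth\asymp n\int_{\R^d}|g_j\ft(\bxi)|^2\,|\xi_1|^\kappa\|\bxi\|^{1-d-\kappa}d\bxi.
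\]
Now $|g_j\ft(\bxi)|=\delta h^d|u\ft(\xi_1)||\chi\ft(h\bxi')|$ and $\|\bxi\|\geq\|\bxi'\|$. Hence, by \eqref{eq:u},
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_j,P_0)\lesssim n\delta^2h^{2d+\kappa}\int|u\ft(\xi)|^2|\xi|^\kappa d\xi\lesssim\Big(\frac\delta{\delta_n(h)}\Big)^2\log(1/h).
\end{equation}

\emph{Step 3: Fano's inequality.} Let $\iota_j=(\bt_j+r_0h\be_2,h,\be_2)$. On the ball belonging to $\iota_j$ we have $\partial_{\be_2}f_j\leq-2\delta$. On the ball belonging to $\iota_k$, $k\neq j$, we have $\partial_{\be_2}f_j=0$, so reporting $\iota_k$ is false under $f_j$. Let $E_j$ be the event that $\iota_j$ is the only one of $\iota_1,\ldots,\iota_J$ that is reported. These events are disjoint, and $P_j(\iota_j\text{ is reported})\leq P_j(E_j)+\alpha+o(1)$. Fano's inequality and \eqref{eq:KL} give
\[
\frac1J\sum_jP_j(E_j)\leq\frac{\max_j\mathrm{KL}(P_j,P_0)+\log2}{\log J}\leq C\Big(\frac\delta{\delta_n(h)}\Big)^2+o(1).
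\]
The first claim follows with $h=h_n$ and $\delta=c\delta_n(h_n)$. For the second take $h=ch_n^*$ and $\delta=c_0h$. Then $f_j(\bb)=\mathrm{const}-c_0\|\bb-\bt_j\|^2$ on $B_{(r_0+1)h}(\bt_j)$. So $\bt_j$ is a mode of width $h$, and detecting it requires reporting $\iota_j$. By \eqref{eq:hstar}, $\delta/\delta_n(h)$ is as small as we wish if $c$ is small.
\end{proof}

For Theorem~\ref{thm:light} we use cut-offs built from repeated convolutions, a classical device \citep[Section~1.3]{Hor}. Let $\Phi_k$ be the density of the mean of $k$ independent vectors with density $\Phi$. It is supported in the unit ball, and $\Phi_k\ft(\bxi)=\varphi(\|\bxi\|/k)^k$. Fix $r_1$ with $|\varphi(r)|\leq e^{-1}$ for $|r|\geq r_1$.

\begin{proof}[Proof of Theorem~\ref{thm:light}(i)]
Let $h=C_3h_n^\circ$, $k=\lceil(d+4)\log(1/h)\rceil$ and $m=\lceil2e^2Lr_1k/h\rceil$. Then $m\sim c''(\log n)^{1+1/\rho}/C_3$, where $c''$ does not depend on $C_3$. For large $C_3$, Lemma~\ref{lem:christoffel} and \eqref{eq:chernoff} give $\widehat\Lambda(m)\leq n^{-1/2}$ on $\ca E_n$. If this inequality fails, report nothing. Otherwise let $w$ be the cubature weights of degree $m$ for $\omega=1$, so that $\|w\|^2\leq n^{-1/2}$.

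Let $\lambda_k$ and $\widetilde D_\iota$ be defined like $\lambda$ and $D_\iota$, with $\Phi_k$ in place of $\Phi$. Substituting $r=ky$ shows that
\[
\int|\lambda_k|\lesssim k^{d+1},\qquad\int_{|r|>r_1k}|\lambda_k|\lesssim k^{d+1}e^{-k}.
\]
Put $\widetilde\psi(x)=\int_{|r|\leq r_1k}\lambda_k(r)e^{\im rx}dr$ and
\[
\widetilde T_\iota=-h^{-d-1}\sum_iw_i\langle\bv,\bTh_i\rangle\,\widetilde\psi\Big(\frac{S_i-\langle\bt,\bTh_i\rangle}h\Big).
\]
The procedure reports the triples $\iota\in\ca T$ with scale $h$ and $\widetilde T_\iota<-h^2$.

For $|r|\leq r_1k$ and $\|\bb\|\leq L$ we have $|r\langle\bb-\bt,\bth\rangle|/h\leq m/e^2$. As in the proof of Lemma~\ref{lem:moments}, \eqref{eq:inv}, \eqref{eq:exact} and \eqref{eq:taylor} give
\[
|\E_{\bTh}\widetilde T_\iota-\widetilde D_\iota|\lesssim h^{-d-1}k^{d+1}\big(e^{-k}+\sqrt n\,e^{-m}\big)=o(h^2).
\]
The first term comes from the cut-off and the second from the cubature. The statistic $\widetilde T_\iota$ is Lipschitz in $(\bt,\bv)$ with constant at most $n$. Hoeffding's inequality on a grid of mesh $n^{-2}$ therefore shows that, with probability tending to one,
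\[
\sup_{\bt,\bv}|\widetilde T_\iota-\E_{\bTh}\widetilde T_\iota|\lesssim h^{-d-1}k^{d+1}n^{-1/4}\sqrt{\log n}=o(h^2).
\]
Then $|\widetilde T_\iota-\widetilde D_\iota|\leq h^2$ for all triples with scale $h$. Every reported triple has $\widetilde D_\iota<0$, so no report is false. Every triple with $\widetilde D_\iota\leq-c_0h$ is reported, so all modes of width $h$ are detected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:light}(ii)]
Let $h=ch_n^\circ$. Take $f_0$ as in the proof of Theorem~\ref{thm:poly}(ii), but now with $f_0(\bb)=\mathrm{const}-c_0\sum_{j\neq2}b_j^2$ on $B^*$. Under $f_0$, reporting $(r_0h\be_2,h,\be_2)$ is false. It suffices to find $f_n\in\ca F$ with a mode of width $h$ at the origin such that the total variation distance between the laws of the data under $f_n$ and $f_0$ tends to zero.

\emph{Step 1: a parabola made of high frequencies.} Let $k=\lfloor\frac15\log(1/h)\rfloor$, so that $8^k\leq h^{-1/2}$. We use the polynomial
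\[
H(z)=1-(1-z)^k\sum_{j=0}^{k-1}\binom{k+j-1}jz^j,
\]
familiar from \cite{Dau}. The sum is the Taylor polynomial of $(1-z)^{-k}$, so $H$ contains only the powers $z^k,\ldots,z^{2k-1}$. The binomial coefficients add up to $\binom{2k-1}{k-1}\leq4^k/2$. Hence the absolute values of the coefficients of $H$ add up to at most $8^k$, and $|H(z)-1|+|H'(z)|\lesssim k2^{-k}$ if $|z|=1$ and $|1-z|\leq1/8$.

Let $\epsilon=(r_0+1)^{-2}/8$ and $F(x)=2\epsilon^{-2}\operatorname{Re}\{e^{\im\epsilon x}H(e^{\im\epsilon x})\}$. Uniformly on $|x|\leq r_0+1$ we have $F'(x)=-2\sin(\epsilon x)/\epsilon+o(1)$. For large $n$ this gives
\begin{equation}\label{eq:F}
|F'(x)+2x|\leq1/2\qquad\text{for }|x|\leq r_0+1.
\end{equation}

\emph{Step 2: the alternative.} Let $4s$ be the radius of $B^*$. Let $U_0$ be smooth, supported in $B_{3s}(\mathbf0)$ and equal to one on $B_{2s}(\mathbf0)$. With $l=\lceil2\log n\rceil$, put $U=U_0*(s^{-d}\Phi_l(\cdot/s))$. Then $U$ is supported in $B^*$ and equals one on $B_s(\mathbf0)$. Moreover $U$ and $\nabla U$ are bounded uniformly in $n$, and
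\begin{equation}\label{eq:U}
|U\ft(\bxi)|\leq n^{-2}|U_0\ft(\bxi)|\qquad\text{for }\|\bxi\|\geq r_1l/s.
\end{equation}
Define
\[
g(\bb)=c_0h^2\,U(\bb)F(b_2/h)=U(\bb)\sum_{k<|j|\leq2k}a_je^{\im\epsilon jb_2/h},\qquad\sum_j|a_j|\lesssim h^{3/2}.
\]
Both $g$ and $\nabla g$ tend to zero uniformly. So $f_n=(f_0+g)/(1+\int g)$ belongs to $\ca F$ for large $n$. By \eqref{eq:F}, on $B_h(r_0h\bv)$,
\[
\partial_{\bv}(f_0+g)(\bb)\leq-2c_0\langle\bv,\bb\rangle+c_0h/2\leq-3c_0h/2.
\]
Hence the origin is a mode of width $h$ of $f_n$.

\emph{Step 3: the data do not see $g$.} Let $\delta=c_2(\log n)^{-1/\rho}$, with $c_2$ so small that $n\mu(|\theta_1|\leq\delta)\to0$. If $|\theta_1|>\delta$ and $|j|>k$, the distance from $\epsilon j\be_2/h$ to the line $\R\bth$ is at least $\epsilon k\delta/h$. This is asymptotically a fixed multiple of $(\log n)/c$, and so exceeds $r_1l/s$ if $c$ is small. The integrals of $|U_0\ft|$ over lines are uniformly bounded. Thus \eqref{eq:U} gives, for such $\bth$,
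\[
\|Rg(\cdot,\bth)\|_\infty\leq\int_\R|g\ft(r\bth)|\,dr\lesssim n^{-2},
\]
and likewise $|\int g|=|g\ft(\mathbf0)|\lesssim n^{-2}$. Hence $\|Rf_n(\cdot,\bth)-Rf_0(\cdot,\bth)\|_1\lesssim n^{-2}$ whenever $|\theta_1|>\delta$. The total variation distance between the two laws of the data is therefore at most $n\mu(|\theta_1|\leq\delta)+O(1/n)$, which tends to zero.
\end{proof}

\end{document}
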